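# An Input-Output Approach to the Gap Between Mean-Square and Almost Sure Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stable linear time-invariant systems in feedback with uncorrelated white gains, interpreted in the sense of Itô. The gains are either finite in number or repeated over a lattice $\mathbb Z^d$. The interconnection is assumed irreducible and connected, and the impulse response bounded with a finite fractional moment of its energy. We ask whether sample paths first lose stability at the noise level given by the mean-square test. The answer involves the $H^2$ norm of the closed covariance loop at the mean-square boundary. If this norm is infinite, almost sure stability persists strictly beyond the boundary. If its product with the $H^\infty$ norm of the normalized plant is at most $1/60$, the two margins are equal. Its finiteness is necessary and sufficient for some plant with the same covariance loop to have equal margins. The critical decay of the impulse response for finitely many gains is $t^{-3/4}$, and the critical dimension for lattices with finite second energy moments is two. We also give an input-output lower bound on the almost sure growth rate.

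## I. INTRODUCTION

Linear Time-Invariant (LTI) systems with multiplicative noise are usually analyzed through their second moments, because these obey closed deterministic equations. An experiment or a simulation, however, displays one sample path, and the two descriptions can disagree completely. The equation $d\xi=-\xi\,dt+\sigma\xi\,d\gamma$ loses Mean-Square Stability (MSS) at $\sigma^2=2$, although its paths decay for every $\sigma$. This paper studies when the mean-square threshold is also the threshold for the paths.

Our starting point is the input-output setting of Filo and Bamieh [1], [2]. A system $\mathcal M$ with impulse response $M$ is in feedback with a diagonal matrix of white gains:

$$y(t)=f(t)+\sigma\int_0^t M(t-\tau)\,\mathcal D\big(d\gamma(\tau)\big)\,y(\tau).\tag{1}$$

They show that the covariances circulate in a deterministic feedback loop, and that MSS is decided by the spectral radius of its loop gain operator. For uncorrelated gains, this loop depends on $M$ only through the squares of its entries. State space versions go back to [3], and recent infinite dimensional ones include [4], [5].

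Much less is known about sample paths. The finite dimensional theory [6], [7] uses a diffusion on the unit sphere of the state space. Stabilization by noise has also been proved for particular Volterra and parabolic equations [8], [9]. These results do not give a test in terms of the impulse response.

We should also mention a related class of models. Iterating (1) writes $y$ as a sum over paths of products of random weights, as in directed polymer and pinning models. When the weights are *positive*, typical and mean growth rates agree for weak disorder in dimension $d\ge3$ [10], [11], and differ for $d\le2$ [12], [13]. For pinning with regularly varying jumps, arbitrarily weak disorder shifts the critical point exactly when the renewal function is not square summable [14], [15]. This is known as the Harris criterion. A recurrence criterion for polymers based on general walks is given in [17]. The weights in (1) have both signs, so different paths interfere and those theorems do not apply. The rigorous phase diagrams known to us for such weights concern trees [18], [19].

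Our goal is a criterion of this kind for (1), with no positivity, regular variation or state space realization. The relevant quantity is a second property of the covariance loop of [1]: its closed-loop $H^2$ norm at the stability boundary.

Several ideas in the proofs are borrowed. Bounding a martingale in $L^2$ follows [11], and passing from a reverse Hölder inequality to a lower bound is in the spirit of [20]. Fractional moments with a change of measure come from [13], [14], iterated test statistics from [15], and repeated trials for a rare event along a size-biased path from [16]. Three further ingredients deal with interference: a fourth moment bound that is uniform over excitations, an exact reduction to positive weights by conditioning on half of the noise, and a transfer operator for the fluctuations of the energy.

Section II fixes notation and Section III formulates the problem. Section IV states the results, and Section V applies them to lattices of state space systems. Sections VI and VII contain the proofs, and Section VIII concludes.

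## II. PRELIMINARIES AND NOTATION

Fix integers $n\ge1$ and $d\ge0$. The case $d=0$ is that of $n$ gains, as in [1]. The letters $c,C$ denote positive constants that may change between occurrences.

### Notation Summary

**1) Space-time.** Let $\mathbb G:=\mathbb Z^d\times\mathbb R$. An element $a=(r,t_a)$ has maximum norm $|a|$, and $\mathbb G_+$ is the set where $t_a\ge0$. Integration over $\mathbb G$ includes summation over the sites $r$.

**2) Signals.** Each site carries $n$ channels, of *types* $1,\dots,n$. A vector signal on $\mathbb G_+$ is also viewed as a scalar function on $\mathcal X:=\{1,\dots,n\}\times\mathbb G_+$. A point $x=(i,a)$ has time $t_x:=t_a$, and $\mathcal X_T$ is the set where $t_x\le T$. Distances and translations in $\mathcal X$ ignore the type.

**3) Systems.** An impulse response is a real $n\times n$ matrix function $M$ on $\mathbb G$ that vanishes outside $\mathbb G_+$. For $x=(i,a)$ and $p=(i',a')$ we write $M(x,p):=M_{ii'}(a-a')$. Juxtaposition and powers of kernels denote convolution. The transform of $M$ is
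$$\hat M(\theta,s):=\sum_r\int e^{-j\theta\cdot r-st}M(r,t)\,dt,\qquad \theta\in[-\pi,\pi]^d.$$

**4) Norms.** We use $\|\cdot\|$ for the $L^2$ norm of a function and for operator norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The $H^\infty$ norm $\|\mathcal M\|_\infty$ is the induced norm on $L^2$. For a system $\mathcal U$ with impulse response $U$,
$$\|\mathcal U\|_{2,T}^2:=\max_{i'}\sum_i\int_{t_a\le T}U_{ii'}(a)^2\,da .$$
We write $\|\mathcal U\|_2$ when $T=\infty$. This is within a factor $\sqrt n$ of the usual $H^2$ norm per site.

**5) Stochastic integrals.** The symbol $\int(\cdot)\,d\gamma(p)$ denotes the sum over all channels of Itô integrals in time. The noise filtration is $\mathcal F_t$.

**6) Hypercontractivity.** If $Z=\sum_l Z_l$ is a Wiener chaos expansion and $q\ge2$, then [21, Ch. 5]
$$\|Z\|_q^2\le\sum_l(q-1)^l\|Z_l\|_2^2.\tag{2}$$

**7) Matrices.** The Hadamard product is $\circ$, the transpose is $^*$, and $\mathbf 1$ is the vector of ones. The diagonal matrix built from a vector is $\mathcal D(\cdot)$.

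## III. PROBLEM FORMULATION

### A. Stochastic Feedback Interconnection

For a deterministic excitation $f\in L^2(\mathcal X)$ and a noise level $\sigma>0$, the loop is

$$y(x)=f(x)+\sigma\int M(x,p)\,y(p)\,d\gamma(p).\tag{3}$$

We make the following assumptions.

- **Assumption 1.** $M$ is bounded, $\|\mathcal M\|_\infty<\infty$, and $\int(1+|a|)^\epsilon|M(a)|^2da<\infty$ for some $\epsilon\in(0,1]$.
- **Assumption 2.** The components of $\gamma$ are independent standard Wiener processes, and the integral is that of Itô. Unequal variances among the types can be absorbed into $M$.
- **Assumption 3.** The matrix $\int M\circ M\,da$ is nonzero and irreducible. The undirected graph that joins two channels when one of them feeds the other is connected.

The chaos series obtained by iterating (3) converges in mean square on bounded time intervals and gives its unique solution. The energy released up to time $t$ is
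$$\mathcal E(t):=\int_{\mathcal X_t}y(x)^2dx.$$

### B. Input-Output Formulation of the Two Margins

**Definition 1.** The loop is *MSS* if $\mathbb E\,\mathcal E(\infty)<\infty$ for every compactly supported $f\in L^2$. It is *almost surely stable* if $\mathcal E(\infty)<\infty$ almost surely for every such $f$. The margins $\sigma_{\rm ms}$ and $\sigma_{\rm as}$ are the infima of the noise levels at which these properties fail.

Clearly $\sigma_{\rm as}\ge\sigma_{\rm ms}$. By the Itô isometry, $\mathbf y:=\mathbb E\,y^2$ obeys the *covariance loop*
$$\mathbf y=f^2+\sigma^2(M\circ M)\,\mathbf y .$$
Set $\mathbb L(\alpha):=\int e^{-2\alpha t_a}(M\circ M)(a)\,da$. Integrating the covariance loop gives $\sigma_{\rm ms}^2\,\rho(\mathbb L(0))=1$, where $\rho$ is the spectral radius. For $d=0$ this is the threshold of [1, Thm 2].

### C. The Closed Covariance Loop

For $\sigma\ge\sigma_{\rm ms}$, the *mean-square growth rate* is the unique $\alpha\ge0$ with $\sigma^2\rho(\mathbb L(\alpha))=1$. Let $D$ be a positive diagonal matrix whose squared entries form a left Perron vector of $\mathbb L(\alpha)$. Define

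$$M_\sigma:=\sigma e^{-\alpha t}DMD^{-1},\qquad K_\sigma:=M_\sigma\circ M_\sigma,\qquad U_\sigma:=\sum_{l\ge1}K_\sigma^l .\tag{4}$$

The signal $e^{-\alpha t}Dy$ solves (3) with plant $\mathcal M_\sigma$, noise level one, and excitation $e^{-\alpha t}Df$. The scaling is chosen so that

$$\int K_\sigma(x,p)\,dx=1\quad\text{for every }p.\tag{5}$$

We call $\mathcal M_\sigma$ the *normalized plant*. The system $\mathcal U_\sigma$, with transfer function $(I-\hat K_\sigma)^{-1}\hat K_\sigma$, is the *closed covariance loop*.

## IV. MAIN RESULTS

### A. Almost Sure Growth Rates

The first theorem turns mean-square growth into growth of the sample paths.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\sigma\ge\sigma_{\rm ms}$. Suppose that $T\in(0,\infty]$ satisfies*
$$\|\mathcal M_\sigma\|_\infty\,\|\mathcal U_\sigma\|_{2,T}\le\frac1{60}.\tag{6}$$
*Then, for every nonzero $f\in L^2$, almost surely*
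$$\alpha-\frac{80}{T}\le\liminf_{t\to\infty}\frac{\log\mathcal E(t)}{2t}\le\limsup_{t\to\infty}\frac{\log\mathcal E(t)}{2t}\le\alpha .$$
*If $T=\infty$, then $\mathcal E(\infty)=\infty$ almost surely, even when $\alpha=0$.*

Section VI contains the proof. The constants have not been optimized, but they do not depend on $n$, $d$ or $\mathcal M$.

**Remark IV.1.** For a single gain, Lemma A.2 gives $U_\sigma\le6\sup M_\sigma^2$. The loss $80/T$ can then be taken to be an absolute constant times $\|\mathcal M_\sigma\|_\infty^2\sup M_\sigma^4$.

### B. Conditions for Equality of the Margins

**Theorem 2.** *Let Assumptions 1–3 hold, and form $\mathcal M_\sigma$ and $\mathcal U_\sigma$ at $\sigma=\sigma_{\rm ms}$.*

1. *If $\|\mathcal U_\sigma\|_2=\infty$, then $\sigma_{\rm as}>\sigma_{\rm ms}$.*
2. *If $\|\mathcal M_\sigma\|_\infty\|\mathcal U_\sigma\|_2\le1/60$, then $\sigma_{\rm as}=\sigma_{\rm ms}$.*
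3. *The norm $\|\mathcal U_\sigma\|_2$ is finite if and only if the two margins are equal for some plant $M'$ that satisfies the assumptions and has $M'\circ M'=M\circ M$.*

The proof is in Section VII. The MSS theory sees only $M\circ M$, so part 3 identifies exactly which covariance loops can predict the sample path margin.

**Corollary 1.** *For loops satisfying Assumptions 1–3, the following hold.*

1. *If $d=0$ and $|M(t)|\le Ct^{-3/4}$, then $\sigma_{\rm as}>\sigma_{\rm ms}$.*
2. *For each $\beta\in(\frac12,\frac34)$ there is a loop with one gain and $|M(t)|=(1+t)^{-\beta}$ for which $\sigma_{\rm as}=\sigma_{\rm ms}$. For all $\sigma$ slightly above $\sigma_{\rm ms}$ and all nonzero $f$, its energy grows exponentially almost surely.*
3. *If $d\le2$ and $\int|a|^2|M(a)|^2da<\infty$, then $\sigma_{\rm as}>\sigma_{\rm ms}$.*
4. *If $d\ge3$, then $\|\mathcal U_{\sigma_{\rm ms}}\|_2<\infty$.*

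Appendix C derives these statements.

**Remark IV.2.** Theorem 2 does not decide an individual plant for which the product in part 2 is finite but large. Remark V.1 shows that finiteness alone does not give equal margins. Also, $\sigma_{\rm as}$ marks the first loss of stability, and we do not claim instability at every larger noise level.

**Remark IV.3.** Suppose that $d=0$, $M$ is Lipschitz, and the diagonal of $M(0)$ vanishes. Then the Itô and Stratonovich loops coincide by [1, Thm 1], so the results hold for both.

## V. APPLICATION TO STATE SPACE REALIZATIONS & SDEs

Place a copy of a single-input single-output system $(A_0,B_0,C_0)$ at each site of $\mathbb Z^d$, $d\ge1$. Assume that $A_0$ is Hurwitz and that $M_0(t):=C_0e^{A_0t}B_0$ is not identically zero. Join neighboring sites by a lossless coupling of strength $\kappa>0$:

$$d\xi_r=\Big(A_0\xi_r+\frac\kappa2\sum_{l=1}^d(\xi_{r-e_l}-\xi_{r+e_l})\Big)dt+\sigma B_0y_r\,d\gamma_r,\qquad y_r=C_0\xi_r+f_r.\tag{7}$$

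The impulse response is $M(r,t)=M_0(t)\prod_lJ_{r_l}(\kappa t)$, where $J_k$ is the Bessel function. We use the identities
$$\sum_kJ_k(t)e^{-jk\theta}=e^{-jt\sin\theta},\qquad \sum_kJ_k(t)^2e^{-jk\theta}=J_0\big(2t\sin(\theta/2)\big).$$
They show that Assumptions 1 and 3 hold with a finite second moment. They also show that $\|\mathcal M\|_\infty$, $\alpha$ and $\sigma_{\rm ms}=1/\|M_0\|$ are the same as for one isolated subsystem. The mean-square test therefore detects neither $\kappa$ nor $d$.

**Corollary 2.** *For (7) with $d\le2$, we have $\sigma_{\rm as}>\sigma_{\rm ms}$ for every $\kappa$. For $d\ge3$, fix $\sigma_1>\sigma_{\rm ms}$. If $\kappa$ is large enough, then $\sigma_{\rm as}=\sigma_{\rm ms}$, and $\frac1{2t}\log\mathcal E(t)\to\alpha$ almost surely for each $\sigma\in[\sigma_{\rm ms},\sigma_1]$ and each nonzero $f\in L^2$.*

*Proof.* The first claim is part 3 of Corollary 1. For the second, we check (6) with $T=\infty$. All bounds below are uniform over $\sigma\in[\sigma_{\rm ms},\sigma_1]$.

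Let $\bar J(t):=\sup_{\tau\ge t}|J_0(\tau)|$ and
$$\psi(b):=\sigma^2\int_0^\infty e^{-2\alpha t}M_0(t)^2\,\bar J(2bt/\pi)\,dt .$$
Since $\bar J(t)\to0$ and $1-\bar J(t)\ge c\min(1,t^2)$, we have $\psi(b)\to0$ as $b\to\infty$, and $1-\psi(b)\ge c\min(1,b^2)$.

Transform in space only. Then $\int|K_\sigma(\theta,t)|\,dt\le\psi(\kappa|\theta|)$. Lemma A.2 gives $|U_\sigma(\theta,t)|\le U_\sigma(0,t)\le C$. By Plancherel's theorem,
$$\|\mathcal U_\sigma\|_2^2\le C\int\frac{\psi(\kappa|\theta|)}{1-\psi(\kappa|\theta|)}\,d\theta .$$
When $d\ge3$, the region $|\theta|\le1/\kappa$ contributes $O(\kappa^{-d})$. The rest tends to zero by dominated convergence. Since $\|\mathcal M_\sigma\|_\infty\le\sigma_1\|\mathcal M\|_\infty$, condition (6) holds for large $\kappa$. ∎

**Remark V.1.** Take $A_0=-1$, $B_0=C_0=1$ and $\kappa d<1$. Then $\sigma_{\rm as}=\infty$ in every dimension. To see this, note that the uncoupled propagator over $[\tau,t]$ is positive, is independent of $\mathcal F_\tau$, and has mean $e^{-(t-\tau)}$. Once a compactly supported $f$ has ended, variation of constants gives
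$$\mathbb E\sum_r|\xi_r(t)|\le Ce^{-(1-\kappa d)t}.$$
The sum is finite because second moments decay exponentially in $r$ on bounded time intervals. Given $\mathcal F_k$, the mean of $\mathcal E(k+1)-\mathcal E(k)$ is at most $C(\sum_r|\xi_r(k)|)^2$. Hence $\sum_k\mathbb E\sqrt{\mathcal E(k+1)-\mathcal E(k)}<\infty$.

## VI. STORED ENERGY & ALMOST SURE GROWTH

This section proves Theorem 1. We work with the normalized loop and drop the subscript $\sigma$, so that the noise level is one and (5) holds.

### A. The Stored Energy Martingale

Define
$$X_t(x):=f(x)+\int_{t_p<t}M(x,p)y(p)\,d\gamma(p),\qquad V_t:=\int_{t_x>t}X_t(x)^2dx .$$
Thus $X_t$ is the output obtained if the gains are switched off at time $t$, and $V_t$ is the energy stored in the plant. The process $X_t$ is a continuous $L^2(\mathcal X)$-valued martingale, and $X_t(x)=y(x)$ for $t\ge t_x$.

After a finite stopping time $\tau$, the signal $y$ solves the same equation with excitation $X_\tau$ and fresh noise. We call this *restarting* the loop.

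Itô's formula gives
$$X_t(x)^2=f(x)^2+\int_{t_p<t}K(x,p)y(p)^2dp+2\int_{t_p<t}X_{t_p}(x)M(x,p)y(p)\,d\gamma(p).\tag{8}$$
By (2),
$$\eta:=\|y\|_4^2\le\sum_{l\ge0}3^lK^lf^2.\tag{9}$$
The right side is integrable on each $\mathcal X_T$, because $e^{-st}K$ has mass less than $1/3$ for large $s$. This justifies the uses of the stochastic Fubini theorem below.

Let $\phi$ be a bounded function on $\mathcal X$ with values in a separable Hilbert space. Integrating the last term of (8) against $\phi$ gives
$$Q_t(\phi):=2\int_{t_p<t}y(p)\zeta(p)\,d\gamma(p),\qquad \zeta(p):=\int\phi(x)X_{t_p}(x)M(x,p)\,dx .$$
Taking $\phi=1$ and using (5) shows that the stored energy is a continuous martingale:
$$V_t=\|f\|^2+Q_t(1).\tag{10}$$

**Proposition 1.** *If (6) holds with $T<\infty$, then $\mathbb E V_T^2\le55\|f\|^4$ for every $f\in L^2$.*

*Proof.* Assume $\|f\|=1$. Put $H:=\|\mathcal M\|_\infty$ and $u:=\|\mathcal U\|_{2,T}$. On $\mathcal X_T$ define $\beta(x):=6\|(Ky^2)(x)\|_2$, and let $B$ be the norm of $\beta$ in $L^2(\mathcal X_T)$. Since $\beta\le6K\eta$, we have $B\le6u\int_{\mathcal X_T}\eta<\infty$. The second inequality of Lemma A.1 gives
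$$\eta\le f^2+\beta.\tag{11}$$

*1) Bounding $Q_T$ in terms of $B$.* Suppose that $|\phi|\le1$. Then
$$\zeta(p)=F(p)+\int_{t_{p'}<t_p}\Xi(p,p')y(p')\,d\gamma(p'),$$
where
$$F(p):=\int\phi(x)f(x)M(x,p)\,dx,\qquad \Xi(p,p'):=\int\phi(x)M(x,p)M(x,p')\,dx .$$
By (5) and the Cauchy–Schwarz inequality, $|F|\le1$ and $|\Xi|\le1$. Applying the adjoint of $\mathcal M$ to each coordinate gives $\int|F|^2\le H^2$ and $\int|\Xi(p,p')|^2dp'\le H^2$. Hence $|F|^2$ and $|\Xi(p,\cdot)|^2$ have $L^2$ norm at most $H$. By symmetry and the Schur test, the kernel $|\Xi|^2$ has operator norm at most $H^2$.

Apply the first inequality of Lemma A.1 to each coordinate of $\zeta$, and then use (11). With all integrals taken over $\mathcal X_T$,
$$\begin{aligned}\mathbb E|Q_T(\phi)|^2&\le4\int\eta|F|^2+12\iint|\Xi(p,p')|^2\eta(p)\eta(p')\\&\le4(1+HB)+12(1+2HB+H^2B^2)\\&\le16(1+HB)^2.\end{aligned}\tag{12}$$

*2) Closing the loop.* On $\mathcal X_T$, equation (8) reads $y^2=f^2+Ky^2+\mu$, where $\mu$ is its last term. Therefore $Ky^2=Uf^2+U\mu$.

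The first term has norm at most $u$ in $L^2(\mathcal X_T)$. The second equals $Q_T(\phi)$ for the function $\phi(p):=U(\cdot,p)\in L^2(\mathcal X_T)$, which satisfies $|\phi|\le u$. By (12),
$$B\le6u+24u(1+HB).$$
Since $Hu\le1/60$, we get $HB\le\frac12+\frac25HB$, so $HB\le\frac56$. Now (10) and (12) give $\mathbb EV_T^2\le1+16(11/6)^2<55$. ∎

### B. Proof of Theorem 1

*1) Lower bound on the stored energy.* Let $V_0=1$ and $T<\infty$. Let $\mathcal A$ be the event that $V$ stays above $1/2$ on $[0,T]$. Optional stopping gives $\mathbb E[V_T;\mathcal A^c]\le1/2$. Hence
$$\tfrac12\le\mathbb E[V_T;\mathcal A]\le\sqrt{55\,\mathbb P(\mathcal A)},$$
so that $\mathbb P(\mathcal A)\ge1/220$. This bound does not depend on $f$, so it also holds conditionally after any restart.

Set $\tau_0=0$. Let $\tau_{k+1}$ be the earlier of $\tau_k+T$ and the first time after $\tau_k$ at which $V=V_{\tau_k}/2$. Each of these intervals has length $T$ with conditional probability at least $1/220$. The strong law for bounded martingale differences gives $\liminf\tau_k/k\ge T/220$. Since $V_t\ge2^{-k}$ for $t\le\tau_k$,
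$$\liminf_{t\to\infty}\frac{\log V_t}{t}\ge-\frac{220\log2}{T}\ge-\frac{160}{T}.\tag{13}$$

If (6) holds with $T=\infty$, then after each halving there is conditional probability at least $1/220$ that no further halving occurs. Thus $\inf_tV_t>0$ almost surely. On the event $\|y\|<\infty$, the martingale $X_t$ has finite quadratic variation and converges in $L^2(\mathcal X)$, which forces $V_t\to0$. This event is therefore null. Since $\alpha\ge0$, the original loop also has infinite energy.

*2) Passage to the released energy.* Let $V^\circ_t$ be the stored energy of the original loop, so that $V_t^\circ\ge ce^{2\alpha t}V_t$. The lower bound of the theorem is trivial unless $2\alpha>160/T$. In that case choose $0<\lambda_1<\lambda_2<2\alpha-160/T$.

Stop the original loop when $\mathcal E$ first exceeds $e^{\lambda_1k}$. The Itô isometry and Markov's inequality give
$$\mathbb P\big(V^\circ_k\ge e^{\lambda_2k},\ \mathcal E(k)\le e^{\lambda_1k}\big)\le Ce^{-(\lambda_2-\lambda_1)k}.$$
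By (13), $V^\circ_k\ge e^{\lambda_2k}$ for all large integers $k$. The Borel–Cantelli lemma then gives $\mathcal E(k)>e^{\lambda_1k}$ for all large $k$. This proves the lower bound, since $\mathcal E$ is nondecreasing.

Finally, $\sigma^2\rho(\mathbb L(\alpha'))<1$ for each $\alpha'>\alpha$. So $\mathbb E\int e^{-2\alpha't}\,d\mathcal E(t)<\infty$, which proves the upper bound. ∎

## VII. STABILITY BEYOND THE MEAN-SQUARE MARGIN

This section proves Theorem 2. Part 2 is Theorem 1 with $\alpha=0$ and $T=\infty$. Part 3 follows from parts 1 and 2 and Lemma D.1, since changing the signs of $M$ leaves $\sigma_{\rm ms}$, $D$ and $\mathcal U_\sigma$ unchanged.

It remains to prove part 1. Replace $\mathcal M$ by its normalization at the boundary, so that (5) holds and $\sigma_{\rm ms}=1$. We assume $\|\mathcal U\|_2=\infty$ throughout.

### A. A Conditional Covariance Loop

Let $\sigma\ge1$ and $z:=2\sigma^2-1$. Represent the gains as
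$$\sigma\gamma=\sqrt{1/2}\,\gamma'+\sqrt{z/2}\,\gamma'',$$
where $\gamma'$ and $\gamma''$ are independent copies of $\gamma$. Consider the loop driven by $\sqrt{1/2}\,\gamma'$ alone. Let $y'$ be its response to $f$, and let $G(\cdot,p)$ be its response to $M(\cdot,p)$. Define
$$w(x,p):=\tfrac12G(x,p)^2 .$$
This weight depends only on the increments of $\gamma'$ over $[t_p,t_x]$. Its mean $\bar w=\sum_{l\ge1}2^{-l}K^l$ is a Markov kernel. It has a finite moment of order $\epsilon$, and by irreducibility it gives every change of type positive probability.

Expand the chaos series of $y$ in the two noises, and group the terms by the points at which $\gamma''$ acts. By orthogonality the regrouping is valid in mean square on bounded time intervals. It gives
$$y(x)=y'(x)+\sum_{N\ge1}\Big(\frac z2\Big)^{N/2}\!\int G(x,x_{N-1})\cdots G(x_1,x_0)\,y'(x_0)\,d\gamma''(x_0)\cdots d\gamma''(x_{N-1}).\tag{14}$$
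Conditionally on $\gamma'$, this is a chaos expansion in $\gamma''$. Hence
$$\mathbb E\big[\mathcal E(\infty)\,\big|\,\gamma'\big]=\sum_{N\ge0}z^NZ_N,\qquad Z_N:=\int y'(x_0)^2\prod_{l=1}^Nw(x_l,x_{l-1})\,dx_0\cdots dx_N.\tag{15}$$
All weights are now nonnegative, and $Z_N$ does not depend on $\sigma$. It suffices to show that a fractional moment of $Z_N$ decays geometrically.

Define a *tilted law* $\tilde{\mathbb P}_p$ as follows. The points $x_0=p,x_1,x_2,\dots$ form a Markov chain with kernel $\bar w$. Given this chain, the increments of $\gamma'$ over the intervals $[t_{x_{l-1}},t_{x_l}]$ are independent, with densities $w(x_l,x_{l-1})/\bar w(x_l,x_{l-1})$ relative to $\mathbb P$. By construction, given the chain and the noise up to $x_l$, their future has law $\tilde{\mathbb P}_{x_l}$.

Let $o:=(1,0)\in\mathcal X$, and let $m:=M(\cdot,o)$ be the first column of $M$.

**Lemma VII.1.** *Take $\sigma=1$ and $f=m$. If $\chi\in L^2(\mathbb P)$ depends only on $\gamma'$ over $[0,T]$, then $\tilde{\mathbb E}_o\chi=\mathbb E[\chi V_T]$.*

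*Proof.* For $t_p\le T$, put $S(p):=\int_{t_x>T}\mathbb E[G(x,p)|\mathcal F_T]^2dx$. Restart the half-variance loop at $T$. By (5),
$$\mathbb E\Big[\int_{t_x>T}w(x,p)\,dx\,\Big|\,\mathcal F_T\Big]=\tfrac12\sum_{l\ge0}2^{-l}S(p)=S(p).$$
Decompose according to the last point of the chain before $T$. Under $\tilde{\mathbb P}_o$, the noise $\gamma'$ on $[0,T]$ then has density
$$\sum_{N\ge0}\int_{t_{x_N}\le T}S(x_N)\prod_{l=1}^Nw(x_l,x_{l-1})\,dx_1\cdots dx_N,\qquad x_0=o .$$
Conditioning (14) on $\mathcal F_T$, with $z=1$ and $y'=G(\cdot,o)$, gives the same expression for $\mathbb E[V_T|\gamma']$. ∎

### B. A Statistic That Detects the Tilt

For a functional $\chi$ of $\gamma'$ and $a\in\mathbb G_+$, let $\chi_a$ be the same functional of the noise with its origin moved to $a$.

**Proposition 2.** *Fix $q\ge2$. There are arbitrarily large $v$ with the following property. There exist $T\le v$ and functionals $\chi,\bar\chi$ of $\gamma'$, depending on $[0,T]$ and $[0,T+1]$ respectively, such that*
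$$\tilde{\mathbb P}_o(|\chi|\ge v)\ge v^{-2},\qquad \mathbb P(\bar\chi\ge v)\le v^{-q/3},$$
*and $|\chi_{(0,\tau)}|\le\bar\chi$ almost surely for each $\tau\in[0,1]$.*

*Proof.* Take $\sigma=1$ and $f=m$, as in Lemma VII.1.

*1) The transfer operator.* Let $\tilde m$ be the first row of $M$, written as a column. For $R\in L^2(\mathcal X)$ put
$$\ell(R):=2\langle m,R\rangle,\qquad e_R:=(I+U)(2m\circ R).$$
For $a,b\in\mathbb G_+$ define
$$(\mathcal T(a)R)(b):=m(a+b)R_1(a)+R(a+b)m_1(a)+\int M(a'+b)\big(e_R(a-a')\circ\tilde m(a')\big)da',\tag{16}$$
where the subscript $1$ denotes the first component. For a bounded, compactly supported scalar function $g$ on $\mathbb G_+$, set $\mathcal T[g]:=\int g(a)\mathcal T(a)\,da$.

Write $\mathcal T[g]=\mathcal T_0[g]+\mathcal T_1[g]$, where $\mathcal T_1[g]$ is the part containing $U$. Explicitly,
$$(\mathcal T_1[g]R)(b)=\int M(a'+b)\big(\varphi(a')\circ\tilde m(a')\big)da',$$
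$$\varphi(a'):=2\int W_g(a'+a'')(m\circ R)(a'')\,da'',\qquad W_g(a):=\int g(a+a')U(a')\,da'.$$
The map $\phi\mapsto\int M(a'+\cdot)\phi(a')\,da'$ has norm at most $\|\mathcal M\|_\infty$ on $L^2$. Since $W_g$ is bounded on $\mathbb G_+$, the operator $\mathcal T_1[g]$ is bounded. The Cauchy–Schwarz inequality and the boundedness of $m$ give $\|\mathcal T_0[g]\|\le C\|g\|$.

*2) Means of iterated integrals.* Given such functions $g_1,\dots,g_J$, define
$$\psi_1:=g_1,\qquad\psi_{l+1}(a):=\int g_{l+1}(a-a')\psi_l(a')\,d\gamma_1'(a'),\qquad\chi:=\int\psi_J(a)\,d\gamma_1'(a),$$
where $\gamma_1'$ consists of the channels of type 1. We claim that
$$\tilde{\mathbb E}_o\chi=2^{-J/2}\,\ell\big(\mathcal T[g_J]\cdots\mathcal T[g_1]\,m/2\big).\tag{17}$$

Let $\Psi=\int\psi\,d\gamma_1'$, where $\psi$ is predictable and compactly supported, with bounded moments of every order. Put
$$R^{a}(b):=\mathbb E[\psi(a)\,y_1(a)\,X_{t_a}(a+b)].$$
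The noises $\gamma'$ and $\gamma$ have correlation $2^{-1/2}$. For $t\le\min(t_x,t_{x'})$, Itô's formula therefore gives
$$\begin{aligned}\mathbb E[\Psi X_t(x)X_t(x')]={}&\int_{t_p<t}M(x,p)M(x',p)\,\mathbb E[\Psi y(p)^2]\,dp\\&+2^{-1/2}\int_{t_a<t}\big[m(x-a)R^a(x'-a)+R^a(x-a)m(x'-a)\big]da .\end{aligned}$$
The martingale terms have mean zero by the fourth moment bound (9).

Taking $x=x'$ and $t=t_x$ gives a covariance loop for $\mathbb E[\Psi y^2]$. Its solution is $2^{-1/2}\int e_{R^a}(\cdot-a)\,da$. Substituting this back gives
$$\mathbb E[\Psi\,y_1(a)X_{t_a}(a+\cdot)]=2^{-1/2}\int_{t_{a'}<t_a}\mathcal T(a-a')R^{a'}da'.\tag{18}$$
The same calculation with $\Psi=1$ starts from the initial value $m(x)m(x')$. It gives $\mathbb E[y_1(a)X_{t_a}(a+\cdot)]=\mathcal T(a)\,m/2$.

Now let $R^{(l)}:=\int\mathbb E[\psi_l(a)y_1(a)X_{t_a}(a+\cdot)]\,da$. Then $R^{(1)}=\mathcal T[g_1]m/2$. Applying (18) with $\Psi=\psi_{l+1}(a)$ and integrating over $a$ gives $R^{(l+1)}=2^{-1/2}\mathcal T[g_{l+1}]R^{(l)}$. For $T$ beyond the support of $\psi_J$, equation (10) gives $\mathbb E[\chi V_T]=2^{-1/2}\ell(R^{(J)})$. Lemma VII.1 now proves (17).

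*3) A rank one limit.* Let $U^s:=e^{-st}U$ and $\Lambda_s:=\|U^s_{11}\|$ for $s>0$. Let $\boldsymbol\pi$ be the right Perron vector of $\hat K(0,0)$, scaled so that $\boldsymbol\pi_1=1$. By Lemma B.1, $\Lambda_s\to\infty$ as $s\downarrow0$.

Choose a $C^1$ function $\tilde g$, compactly supported in $\{t>0\}$, with $\|\tilde g\|\le1$ and $\|\tilde g-U_{11}^s/\Lambda_s\|\le s$. Set $g:=e^{-st}\tilde g$. For $a\in\mathbb G_+$,
$$\frac{W_g(a)}{\Lambda_s}=e^{-st_a}\int\tilde g(a+a')\frac{U^s(a')}{\Lambda_s}\,da'.$$
By Lemma B.1, this is uniformly bounded and tends pointwise to $\boldsymbol\pi\mathbf 1^*$ as $s\downarrow0$. Define
$$R^\infty(b):=\int M(a'+b)\big(\boldsymbol\pi\circ\tilde m(a')\big)da'.$$
The Cauchy–Schwarz inequality gives
$$\Big\|\frac{\mathcal T_1[g]}{\Lambda_s}-R^\infty\ell\Big\|^2\le4\|\mathcal M\|_\infty^2\iint\Big|\frac{W_g(a'+a'')}{\Lambda_s}-\boldsymbol\pi\mathbf 1^*\Big|^2|\tilde m(a')|^2|m(a'')|^2\,da'da''.$$
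The right side tends to zero by dominated convergence. Hence, in operator norm,
$$\mathcal T[g]/\Lambda_s\longrightarrow R^\infty\ell .\tag{19}$$

*4) A nonzero eigenvalue.* If $\ell(R^\infty)\ne0$, put $\mathcal S:=\mathcal T[g]/\Lambda_s$.

Suppose instead that $\ell(R^\infty)=0$. Evaluate $\ell(\mathcal T(a)R^\infty)$ at $a=(0,\tau)$ and let $\tau\downarrow0$. The three terms of (16) behave as follows.

- The first tends to $2\|m\|^2R_1^\infty(0)=2$. Indeed, $R^\infty$ is continuous and $R_1^\infty(0)=(\hat K(0,0)\boldsymbol\pi)_1=1$.
- The second tends to zero, because $m_1$ is bounded and $\ell(R^\infty(a+\cdot))\to\ell(R^\infty)=0$.
- The third is at most $C\int_{\mathcal X_\tau}|e_{R^\infty}|$ in magnitude, and so tends to zero.

Let $h$ be the indicator of a short interval $\{0\}\times[0,\tau]$, scaled to have $\|h\|=1$. Then $\ell(\mathcal T[h]R^\infty)>0$. Fix this $h$ and put $\mathcal S:=\mathcal T[h]\mathcal T[g]/\Lambda_s$.

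In both cases, (19) shows that $\mathcal S$ converges to a rank one operator with a nonzero eigenvalue $\mu_0$. Its spectral projection $P_0$ satisfies $\ell(P_0m/2)=\ell(m/2)=1$. An isolated simple eigenvalue and its projection are continuous in operator norm, and the rest of the spectrum stays near zero. So, for each sufficiently small $s$,
$$|\ell(\mathcal S^km/2)|\ge(|\mu_0|/2)^k\quad\text{for all large }k.\tag{20}$$

*5) Choice of the statistic.* Fix such an $s$ with $\Lambda_s|\mu_0|\ge8q^2$. Build $\chi$ from $k$ copies of $g$ in the first case, and from $k$ copies of the pair $(g,h)$ in the second. Then $J\le2k$ and $\|\chi\|_2\le1$. Moreover, $\chi$ depends on an interval $[0,T]$ with $T=O(k)$. By (17) and (20),
$$\tilde{\mathbb E}_o|\chi|\ge(2q^2)^k>q^{2k}+1 .$$
It follows that $\tilde{\mathbb P}_o(|\chi|\ge v)\ge v^{-2}$ for some $v\ge q^{2k}$. Otherwise, integrating the tail would contradict this bound.

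Let $\dot\chi$ be obtained from $\chi$ by replacing $g_1$ with $-\partial_tg_1$. Then $\chi_{(0,\tau)}=\chi+\int_0^\tau\dot\chi_{(0,t)}dt$, so we may take
$$\bar\chi:=|\chi|+\int_0^1|\dot\chi_{(0,t)}|\,dt .$$
By (2), $\|\bar\chi\|_q\le Cq^k\le C\sqrt v$, with $C$ independent of $k$. Markov's inequality gives $\mathbb P(\bar\chi\ge v)\le C^qv^{-q/2}$. For large $k$ this is at most $v^{-q/3}$, and $T\le v$. ∎

### C. Fractional Moments & Proof of Theorem 2

Set
$$\nu:=\frac{4(d+1)}{\epsilon},\qquad\vartheta:=\frac{\nu}{1+\nu},\qquad q:=\frac{108(d+1)}{\epsilon}.$$
Take a large $v$ from Proposition 2, and put
$$L_0:=\lceil v^2\rceil,\qquad L:=L_0\lceil v^3\rceil\le4v^5,\qquad\varrho:=L^{3/\epsilon}.$$
Constants below do not depend on $v$.

*1) Repeated trials.* Divide the first $L$ steps of the tilted chain into $\lceil v^3\rceil$ trials of $L_0$ steps each. The trial starting from $x_l$ *succeeds* if all of the following hold:

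- $x_{l+1}=(1,a)$ has type 1;
- $t_{x_{l+L_0}}\ge t_a+T+2$;
- $|\chi_a|\ge v$.

Success is determined by the chain and the noise up to the end of the trial.

Let $\varsigma<1$ be the largest mean of $e^{-(t_{x_1}-t_{x_0})}$ over the starting types. Given the first condition, the second fails with probability at most $e^{T+2}\varsigma^{L_0-1}\le v^{-2}/2$. Each trial therefore succeeds with conditional probability at least $cv^{-2}$.

Let $\mathcal N$ be the event that fewer than two trials succeed, or that $|x_l-x_0|>\varrho-1$ for some $l\le L$. Subadditivity of $|\cdot|^\epsilon$ gives $\tilde{\mathbb E}_p\max_{l\le L}|x_l-x_0|^\epsilon\le CL$. Hence, for every $p$,
$$\tilde{\mathbb P}_p(\mathcal N)\le2e^{-cv}+CL\varrho^{-\epsilon}\le CL^{-2}.\tag{21}$$

*2) A change of measure.* Identify each $b\in\mathbb Z^d\times\mathbb Z_{\ge0}$ with a *cell* of $\mathcal X$, consisting of all types at that site during $[t_b,t_b+1)$.

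For two cells $b,b'$, put $\Phi(b,b'):=1/L$ if there is a cell $b''$ such that
$$|b''-b|\le\varrho,\qquad[t_{b''},t_{b''}+T+1]\subset[t_b+1,t_{b'}],\qquad\bar\chi_{b''}\ge v .$$
Otherwise put $\Phi(b,b'):=1$. This variable depends only on the increments of $\gamma'$ over $[t_b+1,t_{b'}]$. A union bound and the choice of $q$ give, for large $v$,
$$\mathbb E\,\Phi(b,b')^{-\nu}\le1+L^\nu(2\varrho+1)^{d+1}v^{-q/3}\le2.\tag{22}$$

Suppose that $x_0\in b$, $x_L\in b'$, and $\mathcal N$ does not occur. Let $b''$ be the cell containing the point $(1,a)$ of the second successful trial. The first success gives $t_a\ge t_{x_0}+2$, and the second gives $t_a+T+2\le t_{x_L}$. Also $\bar\chi_{b''}\ge|\chi_a|\ge v$ almost surely, since the tilted noise is absolutely continuous on bounded intervals given the chain. Thus $b''$ meets all three requirements, and $\Phi(b,b')=1/L$.

Define the translation invariant quantity
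$$\varpi(b'-b):=\sup_{p\in b}\tilde{\mathbb E}_p[\Phi(b,b');\,x_L\in b'] .$$
Moving $p$ to the origin gives
$$\varpi(b)\le\sum_{i=1}^n\tilde{\mathbb E}_{(i,0)}\big[L^{-1}+1_{\mathcal N};\ |x_L-b|\le1\big].$$
By (21) and the Cauchy–Schwarz inequality,
$$\sum_b(1+|b|)^{\epsilon/2}\varpi(b)\le CL^{-1/2}.$$
Since $\sum_b(1+|b|)^{-\epsilon\nu/2}<\infty$, Hölder's inequality gives $\sum_b\varpi(b)^\vartheta\le CL^{-\vartheta/2}$. Fix $v$ so large that
$$\sum_b\varpi(b)^\vartheta\le\tfrac14.\tag{23}$$

*3) Geometric decay.* Let $f$ be compactly supported, and put $E_f(b):=\int_b\mathbb E\,y'(x)^2dx$. Since $\mathbb E\,y'^2=\sum_{l\ge0}2^{-l}K^lf^2$ has a finite moment of order $\epsilon$, the same Hölder inequality gives $\sum_bE_f(b)^\vartheta<\infty$.

Given $N$, let $k:=\lfloor N/L\rfloor$. For $\mathbf b=(b_0,\dots,b_k)$, let $Z_N(\mathbf b)$ be the part of the integral in (15) where $x_{lL}\in b_l$ for all $l\le k$. Only sequences with nondecreasing times contribute.

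Put $\Phi:=\prod_{l=1}^k\Phi(b_{l-1},b_l)$. Its factors depend on disjoint time intervals, so (22) gives $\mathbb E\,\Phi^{-\nu}\le2^k$.

For fixed $x_0,\dots,x_N$, the factor $\Phi(b_{l-1},b_l)$ and the $l$th group of $L$ weights depend only on the noise between $x_{(l-1)L}$ and $x_{lL}$. The expectation therefore factors over these groups. The last $N-kL$ weights integrate in mean to one. Consequently,
$$\mathbb E[\Phi Z_N(\mathbf b)]\le E_f(b_0)\prod_{l=1}^k\varpi(b_l-b_{l-1}).$$
Subadditivity of $t^\vartheta$, Hölder's inequality and (23) now give
$$\mathbb E Z_N^\vartheta\le\sum_{\mathbf b}\big(\mathbb E\,\Phi^{-\nu}\big)^{1-\vartheta}\big(\mathbb E[\Phi Z_N(\mathbf b)]\big)^\vartheta\le2^{-k}\sum_bE_f(b)^\vartheta .$$

The series in (15) thus has a finite moment of order $\vartheta$ whenever $z^{\vartheta L}<2$. In that case $\mathbb E[\mathcal E(\infty)|\gamma']$, and hence $\mathcal E(\infty)$, is finite almost surely. The number $L$ does not depend on $f$, and noise levels below one are MSS. Therefore
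$$\sigma_{\rm as}^2\ge\tfrac12\big(1+2^{1/(\vartheta L)}\big)>1=\sigma_{\rm ms}^2 .\qquad∎$$

## VIII. CONCLUSION

Under Assumptions 1–3, the covariance loop carries information about sample paths as well as second moments. Its loop gain locates the mean-square boundary. Its closed-loop $H^2$ norm at that boundary decides whether any plant with that covariance loop can first lose almost sure stability there. When the norm is finite, this happens for every such plant whose $H^\infty$ norm is small enough. We have not treated correlated gains, and we have not found a sharp condition for an individual plant when the product of the two norms is finite but large.

## REFERENCES

[1] M. Filo and B. Bamieh, "An input-output approach to structured stochastic uncertainty in continuous time," arXiv:1806.09091, 2018.

[2] B. Bamieh and M. Filo, "An input-output approach to structured stochastic uncertainty," arXiv:1806.07473, 2018.

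[3] A. El Bouhtouri and A. J. Pritchard, "Stability radii of linear systems with respect to stochastic perturbations," *Systems Control Lett.*, vol. 19, 1992.

[4] C. Briat, "Covariance systems on Hilbert spaces," arXiv:2612.42325.

[5] J. A. D. Appleby and W. Tai, "Mean-square stability of multidimensional stochastic differential equations with delayed diffusion," arXiv:2611.41575, 2026.

[6] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.

[7] L. Arnold, "A formula connecting sample and moment stability of linear stochastic systems," *SIAM J. Appl. Math.*, vol. 44, 1984.

[8] J. A. D. Appleby and A. Flynn, "Stabilization of Volterra equations by noise," *J. Appl. Math. Stoch. Anal.*, Art. ID 89729, 2006.

[9] A. Elgrou, A. Rhandi, and J. Salhi, "Long-time stability analysis for stochastic evolution equations with multiplicative noise," arXiv:2605.20553, 2026.

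[10] J. Z. Imbrie and T. Spencer, "Diffusion of directed polymers in a random environment," *J. Stat. Phys.*, vol. 52, 1988.

[11] E. Bolthausen, "A note on the diffusion of directed polymers in a random environment," *Comm. Math. Phys.*, vol. 123, 1989.

[12] F. Comets and V. Vargas, "Majorizing multiplicative cascades for directed polymers in random media," *ALEA*, vol. 2, 2006.

[13] H. Lacoin, "New bounds for the free energy of directed polymers in dimension 1+1 and 1+2," *Comm. Math. Phys.*, vol. 294, 2010.

[14] B. Derrida, G. Giacomin, H. Lacoin, and F. L. Toninelli, "Fractional moment bounds and disorder relevance for pinning models," *Comm. Math. Phys.*, vol. 287, 2009.

[15] Q. Berger and H. Lacoin, "Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift," *J. Inst. Math. Jussieu*, vol. 17, 2018.

[16] S. Junk and H. Lacoin, "Strong disorder and very strong disorder are equivalent for directed polymers," arXiv:2402.02562, 2024.

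[17] S. Junk and H. Lacoin, "Coincidence of critical points for directed polymers for general environments and random walks," preprint, 2025.

[18] B. Derrida, M. R. Evans, and E. R. Speer, "Mean field theory of directed polymers with random complex weights," *Comm. Math. Phys.*, vol. 156, 1993.

[19] L. Medina-Espinosa and G. R. Moreno Flores, "Directed polymers in complex-valued random environments on the tree," arXiv:2310.02209, 2023.

[20] N. Kazamaki, *Continuous Exponential Martingales and BMO*. Springer, 1994.

[21] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[22] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, 1959.

## APPENDIX

### A. Useful Inequalities

**Lemma A.1.** *Let $Z=Z_0+\int\phi(p)\,d\gamma(p)$, where $Z_0$ is deterministic, $\phi$ is predictable, and $\int\|\phi\|_4^2<\infty$. Then*
$$\|Z\|_4^2\le Z_0^2+3\int\|\phi(p)\|_4^2\,dp,\qquad\|Z\|_4^2\le Z_0^2+6\Big\|\int\phi(p)^2dp\Big\|_2 .$$

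*Proof.* Let $Z_t$ be the associated martingale. Itô's formula gives $\mathbb EZ_t^4=Z_0^4+6\,\mathbb E\int_0^tZ_\tau^2\,d\langle Z\rangle_\tau$. By the Cauchy–Schwarz inequality, the derivative of $\|Z_t\|_4^2$ is at most three times the sum of $\|\phi\|_4^2$ over the channels at time $t$. This proves the first bound.

Since $Z_t^2$ is a submartingale, the same identity gives
$$\mathbb EZ^4\le Z_0^4+6\,\mathbb E[Z^2\langle Z\rangle_\infty]\le\|Z\|_4^2\big(Z_0^2+6\|\langle Z\rangle_\infty\|_2\big).$$
This proves the second. ∎

**Lemma A.2.** *If $k$ is a bounded probability density on $\mathbb R_+$, then the sum of its convolution powers, $u:=\sum_{l\ge1}k^l$, satisfies $u\le6\sup k$.*

*Proof.* Let $\tau$ be a median of $k$. The associated renewal process has on average at most two points in any interval of length $\tau$. Splitting the convolution in $u=k+ku$ at $\tau$ gives $u(t)\le3\sup k+\frac12\sup_{[0,t]}u$. Since $u$ is locally bounded, the result follows. ∎

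### B. The Covariance Loop Near Zero Frequency

Let $K$ satisfy (5), and use the notation $U^s$, $\Lambda_s$, $\boldsymbol\pi$ of Section VII-B.

**Lemma B.1.** *For all $a\in\mathbb G$ and $\delta>0$, there is a constant $C_{a,\delta}$ such that*
$$\|U^s_{ii'}(\cdot-a)-\boldsymbol\pi_iU_{11}^s\|\le\delta\Lambda_s+C_{a,\delta}\qquad\text{for all }i,i'\text{ and }s>0 .$$
*In particular, $\|\mathcal U\|_2=\infty$ if and only if $\Lambda_s\to\infty$ as $s\downarrow0$.*

*Proof.* We first show that $I-\hat K(\theta,s)$ is invertible for $\operatorname{Re}s\ge0$, except at the origin. Suppose that a nonzero row vector $\lambda$ satisfies $\lambda\hat K=\lambda$, and choose $i'$ with $|\lambda_{i'}|$ maximal. By (5), $\lambda_{i'}$ is an average of the numbers $\lambda_ie^{-j\theta\cdot r-st}$, none of which has larger modulus. They must therefore equal $\lambda_{i'}$ almost everywhere on the set where $K_{ii'}(r,t)>0$.

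This forces $s=0$. By irreducibility the argument applies to every type, so $\lambda_ie^{-j\theta\cdot r}$ takes equal values at the two ends of every edge. Connectedness gives $\theta=0$.

The function $\hat K$ is continuous and vanishes as $|s|\to\infty$. Hence $|\hat U|\le C|\hat K|$ outside any neighborhood of the origin. Since $K\in L^2$, that region contributes a bounded amount to the Plancherel integrals.

The eigenvalue $1$ of $\hat K(0,0)$ is algebraically simple. So the adjugate of $I-\hat K(0,0)$ is $c_0\boldsymbol\pi\mathbf 1^*$ with $c_0\ne0$. Near the origin,
$$\hat U=\frac{c_0\boldsymbol\pi\mathbf 1^*+o(1)}{\det(I-\hat K)}.\tag{24}$$
Translation by $a$ multiplies the transform by a factor that tends to one at the origin. In a small enough neighborhood, the transform of the difference in the lemma therefore has modulus at most $\delta|\hat U_{11}|$. Plancherel's theorem gives the inequality, and monotone convergence gives the last assertion. ∎

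### C. Proof of Corollary 1

Here $K$ and $U$ are formed at $\sigma_{\rm ms}$. Write $k=(\theta,\omega)$ and $\Delta(k):=\det(I-\hat K(\theta,j\omega))$. By (24) and Fatou's lemma, $\|\mathcal U\|_2=\infty$ whenever $|\Delta|^{-2}$ is not integrable near zero.

*Part 1.* The bound $|K(t)|\le Ct^{-3/2}$ gives $|\Delta(\omega)|\le C|\omega|^{1/2}$. Thus $|\Delta|^{-2}$ is not integrable, and Theorem 2 applies.

*Part 3.* The function $\Delta$ is $C^2$, vanishes at zero, and satisfies $\Delta(-k)=\overline{\Delta(k)}$. Its gradient at zero is therefore purely imaginary. After a rotation to coordinates $(k_0,k')\in\mathbb R\times\mathbb R^d$, we have $|\Delta|\le C(|k_0|+|k'|^2)$. The inverse square of this bound is not integrable near zero when $d\le2$.

For the remaining parts we use the elementary inequality
$$1-e^{-st}\cos\phi\ge\tfrac12(1-\cos\phi),\qquad s,t\ge0.\tag{25}$$

*Part 4.* Start the Markov chain with kernel $K$ at type 1. Let $F$ be the probability density of its displacement on its first return to that type. Then
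$$Y:=1+\hat U_{11}=\frac1{1-\hat F}.$$
The density $F$ is not supported in a linear hyperplane. Otherwise $\hat F$ would equal one on a line, whereas $Y$ is finite away from the origin.

By (25), $\operatorname{Re}(1-\hat F(\theta,s+j\omega))\ge c|k|^2$ for small $k$ and all $s>0$. Consequently $|Y|^2\le C|\theta|^{-2}\operatorname{Re}Y$ there. Since $\operatorname{Re}Y$ is positive and harmonic in the right half plane, the Poisson formula gives
$$\int_{-1}^1\operatorname{Re}Y(\theta,s+j\omega)\,d\omega\le2\pi\operatorname{Re}Y(\theta,s+1)\le C .$$
For $d\ge3$, $|\theta|^{-2}$ is integrable. Frequencies away from the origin were bounded in Appendix B. Thus $\Lambda_s$ is bounded and $\|\mathcal U\|_2<\infty$.

*Part 2.* Here $K(t)=(2\beta-1)(1+t)^{-2\beta}$. By (25),
$$|1-\hat K(s+j\omega)|\ge c\min(1,|\omega|^{2\beta-1}).$$
Since $2\beta-1<1/2$ and $K\in L^2$, we get $\|\mathcal U\|_2<\infty$.

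For a noise level with $0<\alpha\le1$,
$$\hat U_\sigma(2\alpha+j\omega)=\frac{\hat K(4\alpha+j\omega)}{\hat K(2\alpha)-\hat K(4\alpha+j\omega)}.$$
The denominator has modulus at least
$$\hat K(2\alpha)-\hat K(4\alpha)\ge c\,\alpha^{2\beta-1}\ge c\,(1-\hat K(2\alpha)).$$
By the triangle inequality, its modulus is also at least $c\,|1-\hat K(4\alpha+j\omega)|$. Hence $\|e^{-2\alpha t}U_\sigma\|\le C\|\mathcal U\|_2$. It follows that $\|\mathcal U_\sigma\|_{2,T}\le C$ for $T=160/\alpha$, uniformly in $\alpha$.

Use Lemma D.1 to choose the signs of $M$ so that (6) holds for all these $\sigma$ and $T$, and also at $\sigma_{\rm ms}$ with $T=\infty$. Theorem 1 then gives equal margins, and an almost sure growth rate of at least $\alpha/2$. ∎

### D. Reducing the $H^\infty$ Norm by Changes of Sign

**Lemma D.1.** *For every square integrable impulse response $M$ and every $\delta>0$, there is an $M'$ with $M'\circ M'=M\circ M$ and $\|\mathcal M'\|_\infty\le\delta$.*

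*Proof.* The Rudin–Shapiro signs $\varepsilon_l=\pm1$ satisfy $|\sum_{0\le l<N}\varepsilon_le^{jl\omega}|\le5\sqrt N$ for all $N$ and $\omega$ [22]. If $\phi$ is the indicator of a bounded interval of $\mathbb R_+$, the Fourier transform of $\varepsilon_{\lfloor Nt\rfloor}\phi(t)$ is therefore uniformly $O(N^{-1/2})$. By density, this transform tends uniformly to zero for every $\phi\in L^1(\mathbb R_+)$.

Split $M$ into countably many pieces, each consisting of one entry, one site and one unit time interval. Each piece is integrable. Change the signs of the $k$th piece, $k\ge1$, so that its transform is bounded by $\delta2^{-k}$. The sum of the modified pieces is the required $M'$. ∎
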